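# Duty Rosters and the Value of Secrecy in Rating Systems for Mutual Security

Claude

*Autonomous unpublished manuscript*

***Abstract*—A rating agency can induce autonomous systems (ASs) to filter their outbound traffic by making the protection they receive depend on their ratings. Xu, Zhang and van der Schaar showed that, when a fixed and publicly known set of ASs is asked to filter, the sustainable filtering cost is governed by the "critical traffic" of that set. In the same game, we ask what the agency gains by rotating the duty to filter and by keeping the roster secret. We measure the gain by the largest cost at which some filtering is incentive-compatible. For announced rosters, we determine this cost up to absolute constants, for every traffic matrix, every discount factor δ and every monitoring error below 1/2. The answer is an extension of critical traffic to integer quotas, and public binary ratings with a running score attain it. The value of a secret roster depends on the direction of the traffic. If traffic is symmetric, secrecy raises the threshold by at most an absolute factor, which is at most 5 under perfect monitoring. If traffic may be asymmetric, the supremum of this factor is exactly 1/(1−δ) under perfect monitoring, and we determine it up to absolute constants under imperfect monitoring.**

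## I. Introduction

An AS that deploys outbound traffic control (OTC) pays for the security of its neighbors. Xu, Zhang and van der Schaar [1] proposed that a Rating Agency (RA) supply the missing incentive. The RA names a set $P$ of ASs that should deploy, rates each AS on a noisy signal of its conduct, and has the traffic sent to low-rated ASs filtered less carefully. Rewards are thus paid in kind, by the other members of $P$. The binding quantity is the *critical traffic* $\underline\nu(P)$, the least traffic that a member of $P$ receives from $P$.

In that design the set $P$ never changes and everybody knows it. The technology requires neither restriction. Small ASs could take turns to repay a large one, and the RA could tell each AS only its own duty. We study how far these two freedoms raise the largest cost at which any deployment can be sustained.

**Rotation**: Let $H$ be the horizon of the ASs, about $1/(1-\delta)$ periods, and let $\sigma$ be the standard deviation of the unbiased estimate of an action from one signal. We show that the reward needed for $n$ duties per horizon is proportional to $n+\sigma\sqrt n$. This leads to a network invariant $\nu^*$, the *quota critical traffic*. It is proportional to the largest critical traffic when $H=1$, and it tends to a spectral radius as $H\to\infty$. With announced rosters, the threshold cost is $\delta\nu^*$ up to absolute constants, whether or not the ratings are hidden (Theorems 1 and 2).

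**Secrecy**: With a secret roster, an AS may know that its neighbor is about to work for a long time while the neighbor expects to be released at once. On a directed ring, such differences in expectation can be stacked. They multiply the threshold by up to order $(1-2\epsilon)H+\sqrt{\epsilon(1-\epsilon)H}$, where $\epsilon$ is the monitoring error, and no network allows more (Theorem 5). Our main result is that this cannot happen when traffic is symmetric. There, no rating system beats the public one by more than an absolute factor, whatever its memory, randomization or confidentiality (Theorems 3 and 4).

The constants do not depend on the number of ASs, the traffic, the discount factor or the monitoring error. Under imperfect monitoring they are large, and we have not optimized them.

Section II describes the model. Section III treats announced rosters and Section IV secret ones. Section V works out an example, Section VI discusses related works, and Section VII concludes.

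## II. System Model

### *A. The security investment game*

We use the game of [1]. There are $N$ ASs. AS $j$ sends traffic to AS $i$ at rate $\lambda_{j,i}\ge0$, with $\lambda_{i,i}=0$. OTC can lower the malware probability from $\overline p$ to $\underline p$. Put
$$w_{ji}=(\overline p-\underline p)\lambda_{j,i},\qquad b_i(x)=\sum_j w_{ji}x_j\quad(x\in\mathbb R^N).$$
Traffic is *symmetric* if $w_{ij}=w_{ji}$ for all $i,j$.

In each period $t=0,1,\dots$, AS $i$ chooses whether to deploy, $a_i(t)\in\{0,1\}$. The RA sets the quality $q_i(t)\in[0,1]$ with which deploying ASs filter the traffic sent to $i$. As in [1], senders are indifferent among qualities and apply the prescribed one. The saving of AS $i$ relative to a network without OTC is
$$u_i(t)=q_i(t)\,b_i(a(t))-c\,a_i(t),$$
where $c>0$ is the deployment cost. Payoffs are discounted by $\delta\in(0,1)$.

All evidence about $a_i(t)$ is summarized by a signal $s_i(t)\in\{0,1\}$. It differs from $a_i(t)$ with probability $\epsilon\in[0,1/2)$, independently across ASs and periods. We fix the period length, which determines $\delta$ and $\epsilon$ in [1]. We do not impose Assumptions 2 and 3 of [1], since an AS whose permanent deployment would be wasteful may still be worth enlisting occasionally.

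Define
$$\gamma=1-2\epsilon,\qquad \sigma=\frac{\sqrt{\epsilon(1-\epsilon)}}{\gamma},\qquad H=\Big\lfloor\frac1{1-\delta}\Big\rfloor,\qquad \varphi(x)=x+\sigma\sqrt x .$$
Since $1-1/H\le\delta<H/(H+1)$ and $\gamma^{-2}=1+4\sigma^2$, we have
$$\delta^{H-1}\ge 1/e,\qquad \delta^H<1/2,\qquad 1/\gamma\le1+2\sigma. \tag{1}$$

### *B. The rating systems*

A *rating system* is any randomized rule by which the RA chooses, in each period, the qualities and a *roster* of the ASs that are *on duty*, that is, recommended to deploy. The rule may depend on all past signals and random draws. The ASs know the rule, and each learns whether it is on duty before it acts.

The system is *incentive-compatible* (IC) if always obeying is a Nash equilibrium. It is *active* if, under obedience, some AS is on duty at some time with positive probability. We distinguish three nested classes.

1. In a **public** system, all rosters, qualities and signals are announced, and we require obedience to be optimal after every history.
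2. In an **open-roster** system, each period's roster is announced to all before they act. Anything else may be hidden.
3. In a **confidential** system, there is no restriction. An AS may be told only its own duty.

### *C. The design problem*

Let $c_{\rm pub}\le c_{\rm open}\le c_{\rm conf}$ be the suprema of the costs at which the respective class contains an active IC system, or zero if there is no such cost. Our aim is to determine these thresholds.

Let $K=(\overline p-\underline p)\max_{P\neq\emptyset}\underline\nu(P)$. By condition (4) of [1], the fixed-roster designs studied there have threshold $\delta\gamma K$. The following bound shows how much room this leaves.

**Proposition 1**: $\displaystyle \delta\gamma K\le c_{\rm pub}\le c_{\rm conf}\le\frac{\delta\gamma K}{(1-\epsilon)(1-\delta)}$.

**Proof**: For the first inequality, keep a maximizing set $P$ on duty and set $q_i(t+1)=s_i(t)$ for $i\in P$, as in [1].

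For the last, take an active IC system, and let $P$ be the set of ASs that are ever on duty with positive probability. Some $i\in P$ has $b_i(\mathbf 1_P)\le K$. Condition on $i$ being on duty in a period where this is possible. Let $V_s\le K/(1-\delta)$ be its expected continuation payoff given that this period's signal is $s$.

Quitting forever gives a nonnegative continuation payoff, so $c\le\delta((1-\epsilon)V_1+\epsilon V_0)$. If $\epsilon=0$, the last term is absent and we are done. Otherwise, shirking once gives $c\le\delta\gamma(V_1-V_0)$. Adding $\epsilon/\gamma$ times this inequality to the previous one yields $c(1-\epsilon)/\gamma\le\delta V_1$. □

## III. Optimal Design with an Announced Roster

**Definition 1**: A *quota vector* is an element $n$ of $\{0,1,\dots,H\}^N$. It is *$\theta$-supported* if $b_i(n)\ge\theta\varphi(n_i)$ for all $i$. The *quota critical traffic* is
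$$\nu^*=\max_{n\ne0}\ \min_{i:\,n_i>0}\ \frac{b_i(n)}{n_i+\sigma\sqrt{n_i}},$$
where the maximum is over quota vectors.

For $H=1$ we have $\nu^*=K/(1+\sigma)$. By the Collatz–Wielandt formula, $\nu^*$ is at most the spectral radius of $(w_{ji})$. Rounding a scaled Perron vector shows that it converges to this radius as $H\to\infty$, with the network and $\sigma$ fixed.

The vectors $H\mathbf 1_P$ give
$$\nu^*\ge KH/\varphi(H)\ge K/(1+\sigma). \tag{2}$$
Since $\gamma(1+\sigma)\le3/2$, Proposition 1 and (2) already settle the impatient case:
$$c_{\rm conf}\le6\,\delta\nu^*\qquad\text{if }\delta<1/2. \tag{3}$$

### *A. Individual AS's IC constraints*

From now on, expectations refer to obedient play unless stated otherwise, so $a(t)$ is also the roster. Write
$$Z_i(t)=\sum_{\ell\ge t}\delta^{\ell-t}a_i(\ell),\qquad Z_i'(t)=\sum_{\ell\ge t}\delta^{2(\ell-t)}a_i(\ell),\qquad U_i(t)=\sum_{\ell\ge t}\delta^{\ell-t}u_i(\ell).$$
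Then $|U_i(t)|\le\max\{b_i(Z(t)),\,cZ_i(t)\}$. Comparing the coefficients of each $a_i(\ell)$ gives
$$Z_i(t)=Z_i'(t)+(1-\delta)\sum_{\ell>t}\delta^{\ell-t}Z_i'(\ell), \tag{4}$$
and the coefficients on the right sum to $1+\delta$.

Let $\mathcal F^i_t$ be generated by the duties of AS $i$ up to and including period $t$. In an open-roster system we use instead the larger σ-field $\mathcal F_t$ generated by the whole rosters.

**Lemma 1**: Every IC system satisfies the following for each AS $i$.

(a) For every stopping time $\tau$ of $(\mathcal F_t^i)$, with both integrands read as zero when $\tau=\infty$,
$$c\,\mathbb E[\delta^\tau Z_i(\tau)]\le\mathbb E[\delta^{\tau+1}b_i(Z(\tau+1))].$$

(b) Let $\epsilon>0$, and let $D_\ell\in[0,a_i(\ell)]$ be $\mathcal F^i_\ell$-measurable for $t\le\ell\le t'$. There is a random variable $M$, which vanishes when all the $D_\ell$ do, such that
$$\mathbb E M^2=\sigma^{-2}\,\mathbb E\sum_\ell D_\ell^2,\qquad c\,\mathbb E\sum_\ell\delta^{\ell-t}D_\ell\le\mathbb E\,|M\,U_i(t)|.$$

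**Proof**: (a) Suppose AS $i$ never deploys from period $\tau$ on. It saves the left side. Its benefits up to period $\tau$ are unchanged, so it loses at most the right side.

(b) Suppose AS $i$ shirks in period $\ell$ with probability $\eta D_\ell$, using fresh coins, and otherwise obeys. Put $\xi_\ell=-\gamma/(1-\epsilon)$ if $s_i(\ell)=1$, and $\xi_\ell=\gamma/\epsilon$ otherwise. The law of the RA's history then has density $L_\eta=\prod_\ell(1+\eta D_\ell\xi_\ell)$ with respect to obedient play. Payoffs before $t$ are unchanged, and the expected payoff from $t$ on is
$$\mathbb E\Big[L_\eta\Big(U_i(t)+c\eta\sum_\ell\delta^{\ell-t}D_\ell\Big)\Big].$$
This polynomial in $\eta$ has nonpositive derivative at $0$, which gives the inequality with $M=\sum_\ell D_\ell\xi_\ell$. At an obeyed duty, $\xi_\ell$ has conditional mean $0$ and variance $\sigma^{-2}$. This gives the formula for $\mathbb EM^2$. □

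### *B. A public rating system*

**Theorem 1**: Let $n$ be $\theta$-supported and let $c\le\delta\theta/75$. There is an IC public system in which each AS $i$ deploys at least $n_i/2$ times in expectation in every block of $H$ periods. The system uses binary ratings and one running score per AS.

**Proof**: Number the periods of a block $\ell=0,\dots,H-1$. ASs with $n_i=0$ are never on duty and always have quality 1. Fix $i$ with $n_i\ge1$, and put $\hat a_\ell=(s_i(\ell)-\epsilon)/\gamma$. The conditional mean of $\hat a_\ell$ is the action taken, and its variance is $\sigma^2$.

*Roster.* The score starts each block at $S_0=0$. AS $i$ is on duty in period $\ell$ if and only if $\ell<n_i$ and $|S_\ell|\le\sigma\sqrt{2n_i}$. At a duty the score changes by $\delta^\ell(\hat a_\ell-1)$, and otherwise it stays fixed.

Under obedience, $S$ is a martingale with $\mathbb ES_H^2\le\sigma^2n_i$. Fewer than $n_i$ duties occur only if $|S_H|>\sigma\sqrt{2n_i}$. This has probability at most $1/2$, and probability zero if $\sigma=0$. Hence the expected number of duties is at least $n_i/2$. By (1), the expected discounted number $x_i$ of duties in a block is at least $n_i/(2e)$.

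*Rating.* The credit earned in the block is
$$C=\sum_{\text{duties }\ell}\delta^\ell\hat a_\ell=S_H+\sum_{\text{duties }\ell}\delta^\ell .$$
The last sum lies in $[1,n_i]$, and each step of $S$ lies in $[-(1-\epsilon)/\gamma,\ \epsilon/\gamma]$. Put $\overline C=n_i+\sigma\sqrt{2n_i}+\epsilon/\gamma$. For every sequence of signals, (1) gives
$$0\le\overline C-C\le n_i-1+2\sigma\sqrt{2n_i}+1/\gamma\le5\varphi(n_i).$$
Seen from the start of the block, full quality throughout the next block is worth
$$V=\delta^Hb_i(x)\ge\frac{\delta\theta\varphi(n_i)}{2e^2}\ge5c\,\varphi(n_i).$$
At the end of the block, the RA gives AS $i$ the low rating with probability $c(\overline C-C)/V\in[0,1]$. The quality $q_i$ in the next block is 0 after a low rating and 1 after a high one. All ratings start high.

*Incentives.* The duties of any AS depend only on its own signals in the current block. Therefore the conduct of AS $i$ in a block affects its expected payoff only through the expectation of $c\,(C-\sum_\ell\delta^\ell a_i(\ell))$. After any history, deploying on duty leaves this expectation unchanged, and deploying off duty lowers it. So obedience is optimal. □

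A rating that is linear in all $n$ signals would need a stake of order $cn/\gamma$. Releasing an AS whose score leaves its typical range cuts the stake to order $c\varphi(n)$. The next result shows that, with an announced roster, only a constant factor remains to be gained.

### *C. Optimality among open-roster systems*

**Theorem 2**: If an open-roster system is IC at cost $c$, there is a $(c/8)$-supported quota vector $n$ with $\mathbb EZ_i(t)\le2n_i$ for all $i$ and $t$. Consequently, for every traffic matrix,
$$\delta\nu^*/75\le c_{\rm pub}\le c_{\rm open}\le16\,\delta\nu^* .$$

**Proof**: Let $y_i$ be the supremum of $\mathbb E[Z_i(t)\mid A]$ over all $t$ and all atoms $A$ of $\mathcal F_t$ of positive probability. Either $y_i=0$ or $1\le y_i\le1/(1-\delta)$. Apply Lemma 1(a) with $\tau=t$ on $A$ and $\tau=\infty$ elsewhere. Taking the supremum gives
$$c\,y_i\le\delta\,b_i(y). \tag{5}$$

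For every $j$ we have $Z_j(t)^2\le2\sum_{\ell\ge t}\delta^{2(\ell-t)}a_j(\ell)Z_j(\ell)$. Conditioning each term on $\mathcal F_\ell$ gives $\mathbb E[Z_j(t)^2\mid A]\le2y_j^2$. By Minkowski's inequality and (5),
$$\mathbb E[U_i(t)^2\mid A]\le2b_i(y)^2+2c^2y_i^2\le4b_i(y)^2 .$$

If $\epsilon>0$, apply Lemma 1(b) with $D_\ell=\mathbf 1_A\delta^{\ell-t}a_i(\ell)$, use the Cauchy–Schwarz inequality, and let $t'\to\infty$. This gives
$$c^2\sigma^2\,\mathbb E[Z_i'(t)\mid A]\le4b_i(y)^2,$$
which is trivially true for $\epsilon=0$. By (4), $c^2\sigma^2y_i\le8b_i(y)^2$. Together with (5), we obtain $c\varphi(y_i)\le4b_i(y)$.

Put $n_i=\lfloor y_i\rfloor$. Then $n\le y\le2n$, so $c\varphi(n_i)\le8b_i(n)$, which proves the first claim. If the system is active, then $n\neq0$ and $c\le8\nu^*$. This gives the upper bound for $\delta\ge1/2$, and (3) gives it for $\delta<1/2$. The lower bound follows from Theorem 1. □

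Theorems 1 and 2 describe more than the threshold. Up to a rescaling of the cost, the supported quota vectors say which ASs can be induced to deploy and, within constant factors, how often.

### *D. Iterative Decrement algorithm*

The Iterative Deletion algorithm of [1] extends to quotas. Start from $n=(H,\dots,H)$. While $n\neq0$, choose an AS that minimizes $b_i(n)/\varphi(n_i)$ among those with $n_i>0$, record this minimum, and lower $n_i$ by one.

**Proposition 2**: The algorithm stops after $NH$ steps. For each $\theta$, the first $\theta$-supported vector that it visits dominates every $\theta$-supported vector. In particular, the largest recorded value is $\nu^*$.

**Proof**: Let $n'$ be $\theta$-supported, and suppose that the current vector $n\ge n'$ is not. The chosen AS satisfies $\theta\varphi(n_i)>b_i(n)\ge b_i(n')\ge\theta\varphi(n'_i)$. Hence $n_i>n_i'$, and $n\ge n'$ still holds after the step. □

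## IV. The Value of a Secret Roster

Inequality (5) uses the fact that no AS can expect more work from a neighbor than the neighbor ever expects to do. This fails when the roster is secret. For symmetric traffic we replace it by an inequality summed over the network.

### *A. Symmetric traffic with perfect monitoring*

**Theorem 3**: If traffic is symmetric and $\epsilon=0$, then $c_{\rm conf}\le5\,c_{\rm pub}$.

**Proof**: Take an active confidential system that is IC at cost $c$. Let $F(z)=\sum_iz_ib_i(z)-c\sum_iz_i^2$. From $Z(t)=a(t)+\delta Z(t+1)$, symmetry and $a_i^2=a_i$, we get
$$F(Z(t))-\delta^2F(Z(t+1))\ge2\sum_ia_i(t)\big[\delta b_i(Z(t+1))-cZ_i(t)\big]+c\sum_ia_i(t).$$
Each term of the first sum has nonnegative mean, by Lemma 1(a) with $\tau=t$ on $\{a_i(t)=1\}$ and $\tau=\infty$ elsewhere. Telescoping gives $\mathbb EF(Z(t))\ge c\sum_i\mathbb EZ'_i(t)$.

We claim that some $z\in[0,1/(1-\delta)]^N$ satisfies $F(z)>\frac c2\sum_iz_i$. Otherwise, $\sum_i\mathbb EZ_i'(t)\le\zeta/2$ for all $t$, where $\zeta=\sup_t\sum_i\mathbb EZ_i(t)\in(0,\infty)$. Then (4) gives $\zeta\le(1+\delta)\zeta/2$, a contradiction.

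Choose such a $z$ with minimal support. It is nonzero, and setting any positive $z_i$ to zero destroys the inequality. By symmetry this implies $2b_i(z)>c(z_i+\tfrac12)$, so $b_i(z)\ge\frac c4(1+z_i)$ on the support.

Now put each AS $i$ on duty independently in each period with probability $(1-\delta)z_i$. Announce everything, use full quality, and end all duties forever once one is shirked. At cost $c'$ this system is IC if $c'\le\delta(b_i(z)-c'z_i)$ on the support of $z$, which holds for $c'=\delta c/4$.

Thus $4c_{\rm pub}\ge\delta c$. Proposition 1 gives $c_{\rm pub}\ge(1-\delta)c$. Adding the two inequalities completes the proof. □

### *B. Symmetric traffic with imperfect monitoring*

Noise gives the RA a further tool. It can save up rewards for rare runs of very good signals, and then mobilize many neighbors at once. Such rewards provide more incentive than their expected size suggests. We account for this by weighting each workload by the square root of its frequency.

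**Theorem 4**: If traffic is symmetric, then for all $\delta\in(0,1)$ and $\epsilon\in[0,1/2)$,
$$\delta\nu^*/75\le c_{\rm pub}\le c_{\rm conf}\le6000\,\delta\nu^* .$$

**Proof**: By (3) and Theorem 2, it suffices to show that $c\le3000\,\nu^*$ for every active confidential system that is IC at cost $c$.

By (1), we can choose $\omega<1$ with $\delta^H\le\sqrt\omega/2$. Let $L_{i,k}$ be the number of duties of AS $i$ in block $k$, which consists of the periods $kH,\dots,(k+1)H-1$. For integers $m\ge1$ and reals $v>0$, define
$$f_i(m)=\Big(\sum_{k\ge0}\omega^k\,\mathbb P(L_{i,k}\ge m)\Big)^{1/2},\qquad n_i(v)=\#\{m:f_i(m)>v\}.$$
Each $f_i$ is nonincreasing and vanishes beyond $H$. So $n(v)$ is a quota vector, and $n_i(v)\ge m$ exactly when $v<f_i(m)$. In particular,
$$\int_0^\infty n_i(v)n_j(v)\,dv=\sum_{m,r\ge1}\min\{f_i(m),f_j(r)\}. \tag{6}$$

*Step 1: incentives at a given workload.* Fix $i$ and $m$ with $f_i(m)>0$, and let $A_k=\{L_{i,k}\ge m\}$. Mark the $m$-th through $(2m-1)$-th duties of AS $i$ in block $k$, as far as they occur, and let $X_k$ be their number. The AS knows at each duty whether it is marked. We have $X_k\le m\mathbf 1_{A_k}$ and
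$$\sum_k\omega^k\,\mathbb EX_k=\sum_{r=m}^{2m-1}f_i(r)^2. \tag{7}$$

Apply Lemma 1(a) at the first marked duty of block $k$, and use $\delta^{H-1}\ge1/e$. With $G_k=\mathbf 1_{A_k}$, we get
$$c\,\mathbb EX_k\le e\sum_jw_{ji}\,\mathbb E[G_kZ_j(kH)]. \tag{8}$$
If $\epsilon>0$, apply Lemma 1(b) with $t=kH$ and with $D_\ell$ the indicator of a marked duty of block $k$. With $G_k=\sigma|M|/\sqrt m$, we get
$$\frac{c\sigma}{\sqrt m}\,\mathbb EX_k\le e\sum_j(w_{ji}+c\mathbf 1_{j=i})\,\mathbb E[G_kZ_j(kH)]. \tag{9}$$
In both cases, $G_k$ is nonnegative, vanishes outside $A_k$, and satisfies $\mathbb EG_k^2\le\mathbb P(A_k)$.

*Step 2: removing the correlations.* For either choice of $G_k$, and for $h\ge0$, the Cauchy–Schwarz inequality gives
$$\begin{aligned}\sum_k\omega^k\,\mathbb E\big[G_k\mathbf 1\{L_{j,k+h}\ge r\}\big]&\le f_i(m)\Big(\sum_k\omega^k\,\mathbb P\big(A_k\cap\{L_{j,k+h}\ge r\}\big)\Big)^{1/2}\\&\le f_i(m)\,\omega^{-h/2}\min\{f_i(m),f_j(r)\}.\end{aligned}$$
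Moreover, $Z_j(kH)\le\sum_{h\ge0}\delta^{hH}\sum_{r\ge1}\mathbf 1\{L_{j,k+h}\ge r\}$ and $\sum_h\delta^{hH}\omega^{-h/2}\le2$. Therefore
$$\sum_k\omega^k\,\mathbb E[G_kZ_j(kH)]\le2f_i(m)\sum_r\min\{f_i(m),f_j(r)\}. \tag{10}$$

Since $x^2/y\ge x-y/4$ for $y>0$, the right side of (7) is at least $f_i(m)d_i(m)$, where
$$d_i(m)=\sum_{r=m}^{2m-1}f_i(r)-\frac m4f_i(m).$$
Sum (8) and (9) with weights $\omega^k$, apply (10), and divide by $f_i(m)$:
$$c\,d_i(m)\le2e\sum_{j,r}w_{ji}\min\{f_i(m),f_j(r)\}, \tag{11}$$
$$\frac{c\sigma}{\sqrt m}\,d_i(m)\le2e\sum_{j,r}(w_{ji}+c\mathbf 1_{j=i})\min\{f_i(m),f_j(r)\}. \tag{12}$$
Both inequalities also hold when $f_i(m)=0$, and (12) holds when $\epsilon=0$.

*Step 3: summing over workloads.* Let $\alpha\in\{1,\frac12\}$. The term $f_i(r)$ appears in the sum defining $d_i(m)$ when $r/2<m\le r$. There are at least $r/2$ such $m$, and each has $m^{\alpha-1}\ge r^{\alpha-1}$. Hence
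$$\sum_mm^{\alpha-1}d_i(m)\ge\frac14\sum_rr^\alpha f_i(r)=\frac14\int_0^\infty\sum_{r\le n_i(v)}r^\alpha\,dv\ge\frac1{4(\alpha+1)}\int_0^\infty n_i(v)^{\alpha+1}dv .$$
Write $Q=\int\sum_in_i(v)b_i(n(v))\,dv$ and $Y_p=\int\sum_in_i(v)^p\,dv$. Summing (11) and (12) over $i$ and $m$, and using (6), we obtain
$$cY_2\le16e\,Q,\qquad c\sigma Y_{3/2}\le12e\,(Q+cY_2).$$
Since $16e+12e(1+16e)<1500$, it follows that $c(Y_2+\sigma Y_{3/2})\le1500\,Q$.

The system is active, so $n(v)\ne0$ on an interval of positive length. Hence some nonzero quota vector $n$ satisfies
$$\sum_in_ib_i(n)\ge\frac c{1500}\sum_in_i\varphi(n_i). \tag{13}$$

*Step 4: from the sum to each AS.* Choose a nonzero solution of (13) with $\sum_in_i$ minimal. Lowering a positive $n_i$ by one reduces the left side by $2b_i(n)$. This is the only use of symmetry. It reduces the right side by at least $c\varphi(n_i)/1500$, since $\varphi$ is increasing.

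If $b_i(n)<c\varphi(n_i)/3000$, the new vector would satisfy (13) strictly. It would then be nonzero, contradicting minimality. So $n$ is $(c/3000)$-supported, and $c\le3000\,\nu^*$. □

For symmetric traffic, the Iterative Decrement algorithm therefore approximates, within an absolute factor, the threshold over all rating systems.

### *C. Asymmetric traffic*

**Theorem 5**: Fix $\delta\in(0,1)$ and $\epsilon\in[0,1/2)$, and let
$$\Gamma=\gamma\varphi(H)=(1-2\epsilon)H+\sqrt{\epsilon(1-\epsilon)H}.$$
With suprema taken over all networks, of any size, that have $K>0$,
$$\frac\Gamma{16}\le\sup\frac{c_{\rm conf}}{c_{\rm open}}\le\sup\frac{c_{\rm conf}}{c_{\rm pub}}\le300\,\Gamma .$$
If $\epsilon=0$, both suprema equal $1/(1-\delta)$.

**Proof**: *Upper bounds.* Proposition 1 gives $c_{\rm conf}\le4\delta\gamma KH$. Theorem 2 and (2) give $c_{\rm pub}\ge\delta KH/(75\varphi(H))$. So the ratio is at most $300\,\Gamma$. For $\epsilon=0$, Proposition 1 bounds it by $1/(1-\delta)$.

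*The network.* For the lower bounds, take the directed ring with $w_{i+1,i}=1$ for $i<N$ and $w_{1,N}=B>0$. In an active IC open-roster system, (5) forces all $y_i$ to be positive, and gives $y_{i+1}\ge(c/\delta)y_i$ for $i<N$. Since $1\le y_i\le1/(1-\delta)$,
$$c_{\rm open}\le\delta(1-\delta)^{-1/(N-1)}. \tag{14}$$
Similarly, for $\theta>0$, a nonzero $\theta$-supported vector has all entries in $[1,H]$. It satisfies $n_{i+1}\ge\theta\varphi(n_i)\ge\theta n_i\varphi(H)/H$ for $i<N$. By Theorem 2,
$$c_{\rm open}\le16\,\delta\,H^{1/(N-1)}\,H/\varphi(H). \tag{15}$$

Neither bound depends on $B$. We show that, for every $N$, any cost $c<\gamma\delta/(1-\delta)$ is sustained by a confidential system once $B$ is large. Letting $N\to\infty$ in (14) and (15) then gives the lower bounds.

*Roster.* Choose an integer $R\ge1$ and $\pi\in(0,1)$ such that
$$c\le\gamma(1-\pi)(\delta+\delta^2+\dots+\delta^R).$$
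Divide time into episodes with periods $\ell=0,\dots,NR-1$. AS $N$ is always on duty. List the slots $(i,\ell)$ with $i<N$ and $0\le\ell<iR$ by decreasing $i$, and for equal $i$ by increasing $\ell$.

Before each episode, the RA secretly goes down this list. It activates each slot with probability $\pi$ and stops at the first failure. An AS $i<N$ is on duty in period $\ell$ if and only if slot $(i,\ell)$ is activated, and it is told so only in that period.

*Ratings.* For $i<N$, the quality $q_i$ equals the signal from its most recent earlier duty in the episode, or 1 if there was none. The quality $q_N$ is the average of the signals of AS $N$ in the previous episode, or 1 in the first episode.

*Incentives.* The roster does not depend on signals, and the qualities are linear in them. So the effects of an AS's actions on its payoff add up, and we may check each action separately. Signals off duty are ignored, so no AS wishes to deploy off duty.

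Suppose AS $i<N$ is on duty in period $\ell$. Then all earlier slots in the list are activated, so AS $i+1$ deploys in periods $0,\dots,(i+1)R-1$. These include $\ell+1,\dots,\ell+R$. With conditional probability at least $1-\pi$, AS $i$ has no further duty in the episode, and its present signal sets its quality in all these $R$ periods. Deploying therefore gains at least $\gamma(1-\pi)(\delta+\dots+\delta^R)\ge c$.

Finally, let $\pi_1>0$ be the probability that slot $(1,0)$ is activated. Each deployment of AS $N$ raises its expected quality in the next episode by $\gamma/(NR)$. This is worth at least $\gamma\delta^{NR}\pi_1B/(NR)$, which exceeds $c$ for large $B$. □

Every AS $i<N$ that is called to duty believes, correctly, that it will probably work just once more and that its supplier will work for at least $R$ more periods. The argument is unchanged if each AS sees its own signals, quality and inbound traffic, because these reveal nothing about later slots. Secrecy about the duties of others is what matters.

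The example is extreme. The rate $B$ is exponentially large, and the ASs far down the list deploy very rarely. Its role is to show that Theorems 3 and 4 need a hypothesis on the traffic, and that Proposition 1 is sharp for $\epsilon=0$.

## V. Illustrative Results

Consider a star with $d$ leaves and $w=1$ in both directions on every edge. It has the Maximal Critical Traffic property of [1], and $K=1$. The designs of [1] therefore have threshold $\delta\gamma$, however many leaves there are. By Theorem 4, the threshold over all rating systems has order $\delta\nu^*$.

**Proposition 3**: For the star, $\mu/3\le\nu^*\le\mu$, where
$$\mu=\min\Big\{\sqrt d,\ \Big(\frac{dH^2}{\sigma^2\varphi(H)}\Big)^{1/3},\ \frac H{1+\sigma}\Big\}$$
and the middle term is omitted if $\sigma=0$.

**Proof**: Take a nonzero $\theta$-supported vector with $\theta>0$. Its hub quota $h$ and largest leaf quota $m$ lie in $[1,H]$, and satisfy $\theta\varphi(h)\le dm$ and $\theta\varphi(m)\le h$. These inequalities give $\theta^2\le d$, $\theta^3\sigma^2\le dh^2/\varphi(h)\le dH^2/\varphi(H)$ and $\theta\le H/(1+\sigma)$. So $\nu^*\le\mu$.

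For the lower bound, put $x=\mu\varphi(H)/d$. We claim that $x\le2H/\sqrt d$. If $\sigma\le\sqrt H$, this follows from $\varphi(H)\le2H$ and $\mu\le\sqrt d$. Otherwise $\sigma^2\ge\varphi(H)^2/(4H)$, so $\mu\le(4d)^{1/3}H/\varphi(H)$, and the claim again follows.

Give the hub quota $H$ and each leaf quota $m=\lceil x/2\rceil\le H$. The hub's ratio is at least $\mu/2$. If $m=1$, a leaf's ratio is $H/(1+\sigma)\ge\mu$. If $m>1$, then $m\le x\le2H/\mu$ and $\sigma\sqrt x\le H/\mu$, so a leaf's ratio is at least $\mu/3$. □

Take $\delta\ge1/2$. Under perfect monitoring, rotation raises the threshold from order 1 to order $\min\{\sqrt d,H\}$. When $\sigma=\sqrt H$ and $d\le H^{3/2}$, the threshold has order $d^{1/3}$, against order $H^{-1/2}$ for the designs of [1]. Neither the critical traffic 1 nor the spectral radius $\sqrt d$ predicts this cube root.

## VI. Related Works

The game and the notion of critical traffic come from [1]. Other relevant work falls into two categories.

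The first category relates cooperation to network structure. With binary actions, equilibria are described by subgraphs with degree constraints [2] and by $k$-cores [3][4]. With divisible effort, Elliott and Golub [5] characterize Pareto improvements through the largest eigenvalue of a benefits matrix. Wolitzky [6] characterizes maximal cooperation at a fixed discount factor when actions are observed perfectly or not at all, and our inequality (5) is in the spirit of his argument. Cores and eigenvalues are the two ends of $\nu^*$. Indivisible duties, a finite horizon and noise determine where a network lies between them.

The second category studies hidden information in repeated games. It is known that withholding signals [7], making private recommendations [8] and hiding the behavior of other players [9] can strengthen incentives. The closest general results are due to Sugaya and Wolitzky. They bound equilibrium payoffs by means of mediated games [10]. They bound incentives in terms of discounting, $\chi^2$-detectability and payoff variance, in a way that also covers confidential systems, and prove tightness in a limit of patience and noise [11]. They also show that, under an identification condition, hiding signals does not improve the power rate of convergence to efficiency [12]. Lemma 1(b) is a likelihood-ratio bound of their type. The tightness results in [11][12] are asymptotic and concern a fixed stage game. For the present class of games, our bounds match at every discount factor and error rate, uniformly over networks. To our knowledge, the invariant $\nu^*$ and the contrast between symmetric and asymmetric traffic are new.

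Several of our tools are borrowed. Theorem 1 combines review blocks [13] with rewards that leave a player indifferent [14]. The second-moment estimate in Theorem 2 is the classical energy inequality [15]. Proposition 2 adapts smallest-last ordering [16], and Step 4 of Theorem 4 is the standard passage from average to minimum degree. The ring in Theorem 5 is akin to games whose length is not commonly known [17] and to the policy of leading an agent on [18].

## VII. Conclusions

We determined, up to absolute constants, the largest cost at which a rating system with an announced roster can sustain outbound filtering. For symmetric traffic the same formula holds for all rating systems, so an RA that publishes everything loses only a bounded factor. For asymmetric traffic the loss can grow in proportion to the horizon of the ASs. Our results concern which deployment can be sustained, and they do not give the exact minimum of the overall security cost. That problem remains open, as do the best constants and a formula for $c_{\rm conf}$ on a given asymmetric network.
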